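# How Small Can Boulevard's Leaves Be? Sharp Thresholds for the Normality of Non-adaptive Boosted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leaf size needed by the central limit theorem for Boulevard boosting. We consider Lipschitz regression in fixed dimension $d\ge2$, a covariate density bounded above and below, and undersmoothed axis-parallel trees that may depend on the covariates but not on the responses. Existing theorems for Boulevard require polynomially many points per leaf. We show that normality is guaranteed at all test points once the minimal leaf size outgrows $(\log n)^{d-1}$, and at a given test point once it outgrows $(\log\log n)^{d-1}$. At a random test point, provided leaf sizes stay within a factor $\log n$ of the minimum, the threshold is $(\log\log n/\log\log\log n)^{1/2}$ for every $d\ge 2$. Counterexamples show that all three orders are exact. For trees that also ignore the covariates, the random variance term is asymptotically deterministic whenever the smallest expected leaf size diverges, and it need not be when that size stays bounded.

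## 1 Introduction

This paper studies how far the distribution theory of Boulevard, the regularized gradient boosting method of Zhou and Hooker (2022), extends toward deep trees. Their central limit theorem requires polynomially many observations in each leaf, of order $n^{1/(d+2)}$ in the version they prove, and it bounds the number of possible trees. It is also normalized by a random variance term, and they ask for the weakest condition on the trees under which that term converges. We find the exact order of leaf size that the theorem needs, and we answer the variance question in terms of leaf volume.

We observe $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, under the following conditions.

- **(M1)** The $x_i$ are i.i.d. on $[0,1]^d$ with a density $\mu$ satisfying $0<c_1\le\mu\le c_2$.
- **(M2)** $f$ is Lipschitz.
- **(M3)** The $\epsilon_i$ are i.i.d. and independent of the covariates, with mean $0$ and variance $\sigma^2\in(0,\infty)$.

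For a fixed $\lambda\in(0,1)$, Boulevard fits a tree $t_b$ to the current residuals and sets $\hat f^{(b)}=\frac{b-1}{b}\hat f^{(b-1)}+\frac{\lambda}{b}t_b$. Suppose the tree structures are independent draws from one distribution (*non-adaptivity*) that does not involve the responses (*structure-value isolation*). Zhou and Hooker show that, as $b\to\infty$, the prediction converges to
$$\hat f_n(x)=r_n(x)^TY,\qquad r_n(x)=\left[\lambda^{-1}I+K_n\right]^{-1}k_n(x),\tag{1}$$
where $k_n$ and $K_n$ are the forest kernel vector and matrix recalled in Section 2. We study this limit.

Later work has broadened the algorithm while keeping polynomial leaf sizes. Fang, Tan and Hooker (2025) add dropout and parallel training, and Fang et al. (2026) treat additive models. Random forests can be normal with small leaves when each tree sees a vanishing fraction of the data (Mentch and Hooker, 2016; Wager and Athey, 2018). That mechanism is unavailable for structures built on all the covariates, and Xu, Zhu and Shao (2022) point out that a bagged nearest neighbor with proportional subsamples retains a non-vanishing weight on one observation.

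Closest to our question, Shi et al. (2024) bound the Gaussian approximation error of non-adaptive forests in terms of how spread out the weights are. We determine when leaf size forces the weights to spread out. Our starting point is the theory of potential nearest neighbors (Lin and Jeon, 2006; Biau and Devroye, 2010). Deterministic variances are known for particular purely random forests, including Mondrian forests (Cattaneo, Klusowski and Underwood, 2023) and centered forests (Mayala et al., 2025; Neumeyer, Rabe and Trabs, 2025).

Let $m_n$ be the minimal number of points in a leaf. In simplified form our results are as follows, the first three for $d\ge2$ and undersmoothed trees.

1. **All test points.** Normality holds uniformly if $m_n\gg(\log n)^{d-1}$. It can fail at that order.
2. **A given test point.** Normality holds if $m_n\gg(\log\log n)^{d-1}$. It can fail at that order. Below it, the limiting law can be that of a single error, although every leaf size diverges.
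3. **A random test point.** If no leaf exceeds $m_n\log n$ points, normality holds when $m_n\gg(\log\log n/\log\log\log n)^{1/2}$. It can fail at that order.
4. **Variance.** For structures independent of the covariates with leaf volumes at least $v_n$, the norm $\|r_n\|$ is deterministic up to a relative error $O_p((nv_n)^{-1/2})$. Neither this independence nor $nv_n\to\infty$ can be dropped.

None of the positive results restricts the number of possible trees.

Section 2 reduces normality to a property of the forest kernel. Section 3 gives the sufficient conditions and Section 4 the counterexamples. Section 5 treats the variance, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Leaves and Kernels

### 2.1 Tree Rules

Write $X_n=(x_1,\dots,x_n)$ and $\ell=\log\log n$. Superscripts on points denote coordinates. A *box* is an axis-parallel rectangle. A set $B$ has volume $|B|$ and contains $N(B)$ sample points. An event holds *w.h.p.* if its probability tends to one. Constants $c,C$ depend only on $d$, $\lambda$ and the model.

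**Definition 2.1.** A *tree rule* assigns measurably to $X_n$ a distribution $\mathcal Q_n$ over partitions of $[0,1]^d$ obtained by recursive axis-parallel cuts. For integers $m_n\ge1$, the rule is *$m_n$-local* if w.h.p. every leaf of every tree holds at least $m_n$ points and has diameter at most $d_n$, for some deterministic $d_n$ with $nd_n^{d+2}\to0$. It is *capped* if in addition, w.h.p., no leaf holds more than $m_n\log n$ points.

The diameter bound is the usual undersmoothing condition. Let $A(x)$ be the leaf containing $x$, and let $\mathbb E_q$ average over $\mathcal Q_n$. With $0/0=0$, the kernel in (1) is
$$k_{n,i}(x)=\mathbb E_q\left[\frac{I(x_i\in A(x))}{N(A(x))}\right],\qquad (K_n)_{i,i'}=k_{n,i'}(x_i).$$

This corresponds to leaf values computed on the full sample. By exchangeability, computing them on an independent uniform subsample gives the same kernel, provided a leaf missed by the subsample uses its full mean. Predicting zero in such a leaf adds a bias that we do not study.

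### 2.2 The Dominance Ratio

Define
$$Z_n(x)=\frac{\hat f_n(x)-\frac{\lambda}{1+\lambda}f(x)}{\sigma\|r_n(x)\|},\qquad \Delta_n(x)=\sup_t\big|P(Z_n(x)\le t\mid X_n)-\Phi(t)\big|,$$
and the *dominance ratio* $\rho_n(x)=\|k_n(x)\|_\infty/\|k_n(x)\|$. Unmarked norms are Euclidean. We say that random variables *stay away from normality* if no subsequence converges in distribution to $N(0,1)$.

**Lemma 2.1.** *For every tree rule and $1\le p\le\infty$,*
$$\frac{\lambda}{1+\lambda}\|k_n(x)\|_p\le\|r_n(x)\|_p\le\frac{\lambda}{1-\lambda}\|k_n(x)\|_p.\tag{2}$$
*Under (M1)–(M3), every $m_n$-local rule also satisfies the following.*

*(i) $\sup_x|r_n(x)^Tf(X_n)-\frac{\lambda}{1+\lambda}f(x)|/\|r_n(x)\|\to0$ in probability.*

*(ii) $\Delta_n(x)\le\omega(\rho_n(x))+o_p(1)$ uniformly in $x$, where $\omega(t)\to0$ as $t\to0$.*

*(iii) Suppose the errors are uniform on $\{-1,1\}$ and the test point $\xi$ is, jointly with $X_n$, independent of them. If $P(\rho_n(\xi)\ge\delta)\ge\delta$ for some $\delta>0$ and all large $n$, then $Z_n(\xi)$ stays away from normality.*

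A single tree has $\rho_n\le m_n^{-1/2}$. Averaging trees can increase this ratio, because a point shared by all the leaves at $x$ keeps its weight while the other weights are diluted.

## 3 Limiting Distribution

### 3.1 Potential Nearest Neighbors of a Box

For a closed box $R$, let $R\vee y$ be the smallest closed box containing $R$ and $y$, and put $[x,y]=\{x\}\vee y$. Define
$$\mathcal P_m(R)=\{x_i:N(R\vee x_i)\le m\}.$$
When $R=\{x\}$, these are the potential nearest neighbors of Lin and Jeon (2006). A leaf that gives weight to $x_i$ must contain all of $[x,x_i]$, and this box can have far fewer neighbors than $x$ itself.

**Lemma 3.1.** *Suppose every leaf holds at least $m$ points and no two sample points share a coordinate value. For every closed box $R\ni x$ and every set $W$,*
$$\mathbb E_q\left[\frac{I(R\subset A(x)\subset W)}{N(A(x))}\right]\le\frac{\|k_n(x)\|}{m}\max\{m,\#(\mathcal P_m(R)\cap W)\}^{1/2}.$$
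*In particular,*
$$\rho_n(x)^2\le m^{-2}\max\Big\{m,\ \max_i\#\mathcal P_m([x,x_i])\Big\}.\tag{3}$$

### 3.2 Three Thresholds

Let $x_0\sim\mu$ be independent of the sample.

**Theorem 3.1 (Asymptotic Normality with Small Leaves).** *Let $d\ge2$, assume (M1)–(M3), and use an $m_n$-local rule.*

*(i) If $m_n/(\log n)^{d-1}\to\infty$, then $\sup_x\Delta_n(x)\to0$ in probability.*

*(ii) If $m_n/\ell^{d-1}\to\infty$, then $\Delta_n(x)\to0$ in probability for each $x\in[0,1]^d$.*

*(iii) If the rule is capped and $m_n/\sqrt{\ell/\log\ell}\to\infty$, then $\Delta_n(x_0)\to0$ in probability.*

Taking expectations gives unconditional convergence of $Z_n$ to $N(0,1)$. Part (i) needs only a uniform version of Lin and Jeon's count. Part (ii) uses (3) and the fact that no box $[x,x_i]$ is smaller than $1/n$ by more than a power of $\log n$.

Part (iii) cannot be proved one test point at a time, because Theorem 4.1 below defeats any point specified in advance. We use the fact that a leaf is shared by all the test points inside it. Leaves reaching far beyond $[x,x_i]$ make $x_i$ influential at many other locations, and each location can have only a few influential points. The remaining leaves are confined to a window, where we count $\mathcal P_m(R)$ sharply.

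## 4 Failure of Normality

**Theorem 4.1 (Sharpness of the Thresholds).** *Let $d\ge2$, let the covariates be uniform, let $f$ be any Lipschitz function, and let the errors be uniform on $\{-1,1\}$. In each case below there is a capped $m_n$-local rule for which $Z_n(\xi)$ stays away from normality.*

*(i) $m_n=O((\log n)^{d-1})$, and $\xi$ is the training point $x_1$.*

*(ii) $m_n=O(\ell^{d-1})$, and $\xi$ is any prescribed point of $(0,1)^d$.*

*(iii) $m_n=O(\sqrt{\ell/\log\ell})$, and $\xi=x_0$.*

*In (i) and (ii), suppose that $m_n\to\infty$ and that the bound on $m_n$ holds with $o$ in place of $O$. Then the same rules give $Z_n(\xi)\xrightarrow{d}\epsilon_1/\sigma$ for every error law satisfying (M3).*

The rules in (i) and (ii) use a *fan* of leaves with different aspect ratios, all containing the test point and one sample point. A training point admits of order $(\log n)^{d-1}$ such shapes. A fixed point $x$ has w.h.p. a sample point with $n|[x,x_i]|\le(\log n)^{-1/2}$, which leaves room for order $\ell^{d-1}$ shapes.

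The rule in (iii) does not know the test point. It searches the sample for *staircases*: one isolated point facing about $m$ clusters of $m$ points each. A given cell is a staircase with probability $\exp(-\Theta(m^2\log m))$. A power of $\log n$ essentially different cell shapes is available, so staircases cover a fixed fraction of the cube as long as $m^2\log m$ is of order at most $\ell$. This is the source of the third threshold.

## 5 The Variance Term

Suppose now that $\mathcal Q_n$ does not depend on the sample. This includes purely random trees and, by conditioning, trees grown on separate data. Fix $x$ and define
$$\kappa(y)=\mathbb E_q\left[\frac{I(y\in A(x))}{\mu(A(x))}\right],\qquad \mathcal Kh(y)=\mathbb E_q\left[\frac1{\mu(A(y))}\int_{A(y)}h\,d\mu\right],$$
$$g=(\lambda^{-1}I+\mathcal K)^{-1}\kappa,\qquad s_n^2=\frac1n\int g^2\,d\mu .$$

**Theorem 5.1 (Deterministic Variance).** *Let $d\ge1$ and assume (M1)–(M3).*

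*(i) If $\mathcal Q_n$ does not depend on the sample and all leaves have volume at least $v_n$, then*
$$\mathbb E\left(\frac{\|r_n(x)\|}{s_n}-1\right)^2\le\frac{C}{nv_n}.$$
*If $nv_n\to\infty$, then $(\hat f_n(x)-r_n(x)^Tf(X_n))/s_n\xrightarrow{d}N(0,\sigma^2)$. If the rule is also $1$-local, the centering may be replaced by $\frac{\lambda}{1+\lambda}f(x)$.*

*(ii) Let the covariates be uniform. If $nv_n=O(1)$, there is a rule as in (i) for which no deterministic $a_n$ satisfies $\|r_n(x)\|/a_n\to1$ in probability. The same failure occurs for a covariate-dependent $\lceil n^{1/(d+2)}\rceil$-local rule with $nv_n\to\infty$.*

The proof rests on a reverse Hölder inequality for mixtures of boxes. It is an analogue of the Nikol'skii inequalities for hyperbolic crosses (see Dũng, Temlyakov and Ullrich, 2018), and it loses no logarithmic factor however widely the leaf shapes vary.

## 6 Discussion

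For response-independent trees, the leaf size required by Boulevard's central limit theorem is far below polynomial, yet divergence alone is not enough. Since the threshold proofs work through $\rho_n$, they apply equally to the forest $k_n^TY$. They also cover the dropout limit of Fang, Tan and Hooker (2025) with retention probability $\theta$ and $\lambda\theta<1$, which is a multiple of (1) at parameter $\lambda\theta$.

The counterexamples are deliberately constructed. They show what a theorem based on leaf size can guarantee, and make no claim about common splitting rules. We have not determined the threshold at a random test point without the cap on leaf sizes. Trees that adapt to the residuals are outside our analysis.

## A Proofs

We drop the subscript $n$ from $m,k,K,r$ and take $n$ large where needed. Almost surely no two sample points share a coordinate value.

### A.1 Counting Points in Boxes

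The first lemma is a standard approximation argument; compare Alexander (1987) and Wager and Walther (2015).

**Lemma A.1.** *Consider the inequalities*
$$N(B)\le C(n|B|+u),\qquad n|B|\le C(N(B)+u).$$
*(a) With $u=\log n$, they hold w.h.p. for all boxes $B\subset[0,1]^d$.*

*(b) With $u=\ell$, they hold w.h.p. for all such boxes containing a given $x$. The failure probability tends to zero uniformly in $x$.*

*Proof.* For any deterministic family of $e^{O(u)}$ boxes, Chernoff's bounds give $\frac12n\mu(B)-Cu\le N(B)\le2n\mu(B)+Cu$ throughout the family with probability at least $1-e^{-u}$.

For (a), take the boxes with corners on the grid of mesh $1/n$. For (b), take the boxes around $x$ whose extent from $x$ in each of the $2d$ directions is $0$ or a power of two in $[1/n,1]$, intersected with the cube. There are $O((\log n)^{2d})$ of these. In both cases, rounding faces inward and outward gives members $B^-\subset B\subset B^+$, with $B^-$ possibly empty, such that $|B^-|\ge2^{-d}|B|-C/n$ and $|B^+|\le2^d|B|+C/n$. ∎

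**Lemma A.2.** *If $R\ni x$ is a closed box and $0<|R|\le v$, then $\{y:|R\vee y|\le v\}$ is covered by at most $(1+\log_2(v/|R|))^{d-1}$ boxes containing $x$, each of volume at most $4^dv$. For $0<v\le1$, the set $\{y\in[0,1]^d:|[x,y]|\le v\}$ is covered by $C\log^{d-1}(e/v)$ boxes of volume at most $Cv$.*

*Proof.* Let $u_j$ and $t_j$ be the sides of $R$ and $R\vee y$. For $j\ge2$, choose an integer $a_j\in[0,\log_2(v/|R|)]$ with $2^{a_j}u_j\le t_j<2^{a_j+1}u_j$. Then $|y^j-x^j|\le2^{a_j+1}u_j$ for $j\ge2$, and $|y^1-x^1|\le v/\prod_{j\ge2}2^{a_j}u_j$. These inequalities define the covering boxes.

For the second claim, let $R\subset[0,1]^d$ be a cube of side $v$ containing $x$, and use $|R\vee y|\le|[x,y]|+dv$. ∎

On the event of Lemma A.1(a), a point $x_i\in\mathcal P_M(\{x\})$ has $|[x,x_i]|\le C(M+\log n)/n$. Covering this region and counting in each box gives
$$\#\mathcal P_M(\{x\})\le C(M+\log n)(\log n)^{d-1}\quad\text{for all }x\text{ and }M\ge1.\tag{4}$$

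### A.2 Proof of Lemma 2.1

The matrix $K$ is symmetric and stochastic, so it is a contraction in every $p$-norm. The identity $r+\lambda Kr=\lambda k$ gives (2).

(i) Direct multiplication shows that
$$r^Tf(X_n)=\frac{\lambda}{1+\lambda}\left[k^Tf(X_n)+r^T(I-K)f(X_n)\right].$$
By locality, $|k^Tf(X_n)-f(x)|$ and $\|(I-K)f(X_n)\|_\infty$ are at most $Cd_n$. Since $\|r\|_1\le\lambda/(1-\lambda)$, the bias is at most $Cd_n$. By Lemma A.1(a), the probability vector $k(x)$ has at most $C(nd_n^d+\log n)$ nonzero entries. The ratio in (i) is therefore at most $Cd_n(nd_n^d+\log n)^{1/2}\to0$.

(ii) Put $u=r/\|r\|$. By (i), $Z_n$ differs from $u^T\epsilon/\sigma$ by a uniformly $o_p(1)$ term that does not depend on the errors. By (2), $\|u\|_\infty$ is within a factor $(1+\lambda)/(1-\lambda)$ of $\rho_n$. The Lindeberg–Feller theorem gives $u^T\epsilon/\sigma\to N(0,1)$ along every sequence of unit vectors with $\|u\|_\infty\to0$, which supplies $\omega$.

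(iii) Take $u$ to be any unit vector on the vanishing event where it is undefined. For signs, $\mathbb E(u^T\epsilon)^6\le15$ and
$$\mathbb E(u^T\epsilon)^4=3-2\,\mathbb E\|u\|_4^4\le3-c\delta^5.$$
Fourth moments thus pass to any weak limit, which cannot be $N(0,1)$. ∎

### A.3 Proof of Lemma 3.1

We find a set $\mathcal P$ of sample points such that every leaf $A$ with $R\subset A\subset W$ contains at least $m$ of them. If $N(R)\ge m$, take any $m$ points of $R$.

Otherwise take $\mathcal P=\mathcal P_m(R)\cap W$. Order the sample points of $A$ by Euclidean distance to $R$, and let $x_i$ be among the first $m$. If $x_i\in R$, then $N(R\vee x_i)<m$. If $x_i\notin R$, every other sample point of $R\vee x_i$ belongs to $A$ and is strictly closer to $R$, because coordinate values are distinct. Hence $N(R\vee x_i)\le m$. In both cases $x_i\in\mathcal P$.

It follows that $m$ times the left side of the lemma is at most $\sum_{x_i\in\mathcal P}k_i(x)\le(\#\mathcal P)^{1/2}\|k(x)\|$. Taking $R=[x,x_i]$ and $W=[0,1]^d$ gives (3). ∎

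### A.4 Proof of Theorem 3.1

By Lemma 2.1(ii), it suffices to prove each statement for $\rho_n$.

**(i)** Since $\mathcal P_m([x,x_i])\subset\mathcal P_m(\{x\})$, this follows from (3) and (4).

**(ii)** By the second part of Lemma A.2 and a union bound, all $i$ satisfy $|[x,x_i]|\ge n^{-1}(\log n)^{-d}$, except with probability $O(1/\log n)$. Let $R=[x,x_i]$. By Lemma A.1(b), each $y\in\mathcal P_m(R)$ has $|R\vee y|\le C(m+\ell)/n$. Lemma A.2 covers these points by $C(\log m+\ell)^{d-1}$ boxes containing $x$, each holding at most $C(m+\ell)$ points. So (3) gives, w.h.p.,
$$\rho_n(x)^2\le\frac{C(m+\ell)(\log m+\ell)^{d-1}}{m^2}\longrightarrow0.$$

**(iii)** Put $D=\ell^2$. Call a leaf containing $x$ and $x_i$ *short* if all its points $y$ satisfy $|y^j-x^j|\le D|x_i^j-x^j|$ for every $j$, and *long* otherwise. Split $k_i(x)=k_i^{\rm sh}(x)+k_i^{\rm lo}(x)$ accordingly.

*Step 1: short leaves.* Fix $x$. All probability bounds in this step are uniform in $x$. W.h.p., $|x_i^j-x^j|\ge n^{-2}$ for all $i,j$. Given $i$, let $R\subset[x,x_i]$ be the box with corner $x$ whose side $u_j$ is the largest power of two not exceeding $|x_i^j-x^j|$. Then $R$ belongs to a deterministic family of $O((\log n)^d)$ boxes. Every short leaf contains $R$ and lies in
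$$W=\prod_j[x^j-2Du_j,\ x^j+2Du_j].$$
We bound $\#(\mathcal P_m(R)\cap W)$ for all boxes $R$ in the family.

Let $\tau=\ell^{-1/(10d)}$. Assign to $y$ the index $a\in\mathbb Z^d$ with
$$|a_j|=\left\lceil\frac{\log(t_j/u_j)}{\log(1+\tau)}\right\rceil,$$
where $t_j$ is the $j$th side of $R\vee y$, and the sign of $a_j$ records on which side of $R$ the coordinate $y^j$ lies. On $W$ we have $|a_j|\le J=O(\tau^{-1}\log\ell)$. There are $M=(2J+1)^d\le\ell^{1/10+o(1)}$ such indices.

Let $U_a$ be the cell of points with index $a$, and $B_a$ the smallest closed box containing $R\cup U_a$. Let $a^-$ be obtained by moving each nonzero entry of $a$ one step toward zero. If $a$ has $p$ nonzero entries, then
$$|U_a|=\tau^p|B_{a^-}|,\qquad B_{a^-}\subset R\vee y\quad\text{for }y\in U_a.$$

The cells with $N(B_a)\le m$ hold at most $mM$ points in total. Call any other cell that meets $\mathcal P_m(R)\cap W$ a *frontier cell*. It satisfies
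$$N(B_{a^-})\le m<N(B_a).$$
Thus $p\ge1$, and $n|B_{a^-}|\le C(m+\ell)$ by Lemma A.1(b).

For a fixed sign pattern, the indices form at most $pJ^{p-1}$ chains under $a\mapsto a^-$. The boxes along a chain are nested, so each chain has at most one frontier cell. The union $U$ of the frontier cells therefore satisfies
$$n|U|\le C(m+\ell)\sum_{p=1}^dJ^{p-1}\tau^p\le(m+\ell)\,\ell^{-1/(20d)}.\tag{5}$$

Put $t=40d(d+2)(m+\ell)/\log\ell$. A deterministic set obeying (5) has
$$P(N(U)\ge t)\le(ec_2n|U|/t)^t\le\ell^{-t/(40d)}\le e^{-(d+2)\ell}.$$
The number of choices of $R$ and of a union of its cells is $O(2^M(\log n)^d)\le e^{(d+1)\ell}$. So w.h.p. every such union obeying (5) holds fewer than $t$ points. Lemma 3.1 now gives
$$\max_i\frac{k_i^{\rm sh}(x)^2}{\|k(x)\|^2}\le\frac Mm+\frac{C(m+\ell)}{m^2\log\ell}\longrightarrow0.$$
By uniformity in $x$, this bound also holds w.h.p. at $x_0$.

*Step 2: long leaves.* Work on the event where (4) and the leaf size bounds hold. The vector $k(x)$ is supported on $\mathcal P_{m\log n}(\{x\})$, so
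$$\frac{c}{m(\log n)^d}\le\|k(x)\|^2\le\frac1m\quad\text{for all }x.$$
Thus $\|k(\cdot)\|$ takes values in $H=O(\ell)$ intervals of the form $(2^{-h-1},2^{-h}]$.

Fix $\delta>0$, and discard the null set of $x$ sharing a coordinate value with a sample point. Suppose $k_i^{\rm lo}(x)\ge2d\delta\|k(x)\|$. Every long leaf contains one of the $2d$ segments that start at $x$, run parallel to an axis $j$, and have length $D|x_i^j-x^j|$. Hence one such segment $\mathcal I$ satisfies
$$k_i(y)\ge\delta\|k(x)\|\quad\text{for all }y\in\mathcal I.\tag{6}$$
Call $x$ *$j$-bad* if such a segment exists along axis $j$ for some $i$.

Fix a line parallel to axis $j$, and use length measure on its intersection with the cube. On this line define
$$G_h=\{y:2^{-h-1}<\|k(y)\|\le2^{-h}\},\qquad G_{h,i}=\{y\in G_h:k_i(y)\ge\delta2^{-h-1}\}.$$
Each $y$ lies in at most $4/\delta^2$ of the sets $G_{h,i}$, so $\sum_{h,i}|G_{h,i}|\le4/\delta^2$. Let $\eta=\ell^{-3/2}$, and consider a $j$-bad point $x\in G_h$ with its index $i$ and segment $\mathcal I$.

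- Suppose $|\mathcal I\cap G_h|<\eta|\mathcal I|$. The union of all intervals with this property meets $G_h$ in length at most $2\eta$. Indeed, it differs from the union of their interiors by a countable set, and any compact subset of the latter has a finite subcover with overlap at most two. These points therefore have total length at most $2\eta H$.
- Otherwise (6) gives $|G_{h,i}|\ge\eta D|x_i^j-x^j|$. So $x^j$ is within $|G_{h,i}|/(\eta D)$ of $x_i^j$. Summing over $h$ and $i$, these points have total length at most $8/(\delta^2\eta D)$.

Both bounds are $O(\ell^{-1/2})$ for fixed $\delta$. Integrating over lines and summing over $j$ shows that $\max_ik_i^{\rm lo}(x_0)/\|k(x_0)\|\to0$ in probability. With Step 1, this gives $\rho_n(x_0)\to0$ in probability. ∎

### A.5 Proof of Theorem 4.1

All intervals in our partitions are closed on the left. Each tree first cuts coordinates $2,\dots,d$ into intervals, producing *tubes* parallel to the first axis, and then subdivides the tubes.

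Put $\gamma=1/(2d^3)$. The intervals will have lengths between $n^{-1/d-\gamma}$ and $n^{-1/d+\gamma}$. On the event of Lemma A.1(a), this has two consequences.

- Every stretch of a tube of length at least $1/\log n$ holds polynomially many points.
- Every stretch holding $(\log n)^{O(1)}$ points has diameter at most $d_n=n^{-1/d+d\gamma}$, and $nd_n^{d+2}\to0$.

So it is enough to check leaf sizes and apply Lemma 2.1(iii). On the vanishing events where a construction is impossible, the rule may use any tree.

**Fans: parts (i) and (ii).** We choose a test point $x$, an *anchor* $x_i$, widths $u_2,\dots,u_d$ and an integer $T$.

For (i), take $x=x_i=x_1$, $u_j=n^{-1/d}$ and $T=\lfloor(\gamma/3)\log_2n\rfloor$. W.h.p., $x$ is at least $1/\log n$ from the boundary.

For (ii), take $x=\xi$ and $T=\lfloor\ell/(4d)\rfloor$. The candidate anchors are the sample points $x_i=x+u$ in the region $\Gamma$ defined by
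$$n^{-1/d-\gamma/2}\le u_j\le n^{-1/d+\gamma/2}\quad(j\ge2),\qquad 0\le u_1u_2\cdots u_d\le\frac1{n\sqrt{\log n}}.$$
Integration gives $n|\Gamma|=(\gamma\log n)^{d-1}/\sqrt{\log n}\to\infty$.

Given a candidate, define for $b=(b_2,\dots,b_d)\in\{1,\dots,T\}^{d-1}$ the cross-section
$$\Sigma_b=\prod_{j\ge2}[x^j,\ x^j+2^{b_j}u_j).$$
Tree $b$ has a tube with this cross-section, and its other intervals have lengths between $n^{-1/d}$ and $2n^{-1/d}$. In that tube, the leaf at $x$ starts at $x^1$ and contains exactly the next $m$ sample points. All remaining stretches are cut into leaves of $m$ to $2m-1$ points. The rule draws $b$ uniformly, and is capped and $m$-local.

Call the candidate *clear* if $[x^1,x_i^1]\times\Sigma_{(T,\dots,T)}$ contains no other sample point. Conditionally on $x_i$, this has probability one in (i). In (ii) it fails with probability at most $2^{(d-1)T}/\sqrt{\log n}\le(\log n)^{-1/4}$.

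Let $I_b$ consist of the first $m-1$ sample points other than $x_i$ in $[x^1,1]\times\Sigma_b$, or all of them if there are fewer. For a clear anchor, the leaf at $x$ contains exactly $x_i$ and $I_b$. Hence
$$k_i(x)=\frac1m,\qquad\sum_{i'\ne i}k_{i'}(x)^2=\frac{Q_i}{m^2},\qquad Q_i=T^{-2(d-1)}\sum_{b,b'}\#(I_b\cap I_{b'}).\tag{7}$$

Given $x_i$, the cross-sectional coordinates of the points of $I_b$ are uniform on $\Sigma_b$. Applying this to both $b$ and $b'$ gives
$$\mathbb E[\#(I_b\cap I_{b'})\mid x_i]\le\frac{m|\Sigma_b\cap\Sigma_{b'}|}{\max\{|\Sigma_b|,|\Sigma_{b'}|\}}\le m\,2^{-\|b-b'\|_1/2}.$$
So $\mathbb E[Q_i\mid x_i]\le Cm/T^{d-1}$.

In (ii), w.h.p. at least $n|\Gamma|/2$ candidates are clear, and the sum of $Q_i$ over all candidates has mean at most $Cn|\Gamma|m/T^{d-1}$. Choose as anchor the clear candidate with smallest $Q_i$. In both cases, then, $Q_i=O_p(m/T^{d-1})=O_p(1)$. Since $\rho_n(x)^2\ge1/(1+Q_i)$, Lemma 2.1(iii) applies.

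For the last assertion, $Q_i\to0$ in probability, so (7) gives $\|mk-e_i\|\to0$, where $e_i$ is the $i$th basis vector. Also $\|Ke_i\|=\|k(x_i)\|\le m^{-1/2}\to0$. Thus $m\|Kr\|\le Cm\|Kk\|\to0$. The identity $r=\lambda k-\lambda Kr$ yields $\|r/\|r\|-e_i\|\to0$ in probability. Since $i$ depends only on $X_n$, we obtain $Z_n(x)=\epsilon_i/\sigma+o_p(1)$, and $\epsilon_i$ has the law of $\epsilon_1$.

**Staircases: part (iii).** Choose a constant $C_1$ so that $m:=\lceil C_1\sqrt{\ell/\log\ell}\,\rceil\ge m_n$, and put $S=\lfloor m/(5C_1^2)\rfloor$. Then $mS\log S\sim\ell/10$. We use dyadic cells of volume $V/n$, where $mS\le V<2mS$.

*Step 1: the configuration.* Rescale a cell to the unit cube, and describe its subsets by their first two coordinates. Its *core* is $[0,\frac12)^2$. Its *steps* are
$$\Big[\tfrac12+\tfrac{t-1}{2S},\ \tfrac12+\tfrac t{2S}\Big)\times\Big[1-\tfrac t{2S},\ 1-\tfrac{t-1}{2S}\Big),\qquad t=1,\dots,S.$$
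The cell is a *staircase* if it holds one point in the core, $m$ points in each step, and no others. With $h=mS+1$, this has probability
$$\pi=\frac{n!}{(n-h)!}\,\chi\,(1-V/n)^{n-h},\qquad\chi=\frac V{4n}\Big(\frac V{4S^2n}\Big)^{mS}(m!)^{-S}.$$
Stirling's formula gives $\log(1/\pi)=mS\log S+O(mS)$. Therefore
$$L:=\lfloor1/(12\pi)\rfloor=(\log n)^{1/10+o(1)}.$$

The *$t$-split* of a staircase cuts the first coordinate at $\frac12+\frac t{2S}$, and then cuts the second coordinate of the left piece at $1-\frac{t-1}{2S}$. Cuts at $1$ are omitted. One leaf contains the core and step $t$, and holds $m+1$ points. The other leaves, when present, hold $(S-t)m$ and $(t-1)m$ points.

*Step 2: the rule.* Start from a dyadic grid with cell volume $V/n$ and sides within a factor two of each other. Let $b=\lceil\log_2\log n\rceil$. For $a=1,\dots,L$, obtain grid $a$ by dividing the first side by $2^{ab}$ and multiplying the second by $2^{ab}$. All sides are $n^{-1/d+o(1)}$.

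The rows of a grid along the first axis are its tubes. A *run* is a set of $L$ consecutive cells in a tube. Put $M=\lfloor LV/2\rfloor$. A staircase is *isolated* if it has an adjacent run on each side that holds at least $M$ points and contains no staircase.

Tree $(a,t)$ cuts out every isolated staircase of grid $a$ and applies the $t$-split to it. Each remaining stretch either is a whole tube or contains one of those runs, so it holds at least $M$ points. Cut it, independently of $t$, into *filler* leaves of $M$ to $2M-1$ points. The rule draws $(a,t)$ uniformly. Since $h\le2M\le\log n$, it is capped and $m_n$-local.

*Step 3: a test point often lies in exactly one staircase.* Fix $x\in[\frac14,\frac34)^d$. Let $U_a$ be its cell in grid $a$, and let $W_a$ consist of $U_a$ and two consecutive runs on each side. Let $F$ be the event that each of these $4L$ runs holds at least $M$ points and that no sample point lies in two of the sets $W_a$. For $a\ne a'$, we have $n|W_a\cap W_{a'}|\le5LV2^{-b}$. Hence
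$$P(F^c)\le4Le^{-LV/8}+5L^3V/\log n=o(\pi).$$

The *rivals* of $U_a$ are the $2L$ cells in its adjacent runs and the cells $U_{a'}$ with $a'\ne a$. Each rival $U'$ has $n|U_a\cup U'|=2V-o(1)$. The probability that $U_a$ and $U'$ are staircases with no common sample point is thus at most
$$\frac{n!}{(n-2h)!}\,\chi^2\,(1-|U_a\cup U'|)^{n-2h}=(1+o(1))\pi^2.$$
Let $E_a$ be the event that $F$ holds, $U_a$ is a staircase, and none of its rivals is. On $F$, rivals share no sample point with $U_a$. So
$$P(E_a)\ge\pi-6L\pi^2-o(\pi)\ge\pi/3.$$

The events $E_a$ are disjoint. In each grid the cores occupy a quarter of $[\frac14,\frac34)^d$. Integrating over $x$, with probability at least $2^{-d}L\pi/12\ge c$ there is an $a$ for which $E_a$ holds at $x_0$ and $x_0$ lies in the core of $U_a$.

*Step 4: the weights.* On this event, write $Lk(x_0)=\sum_{a'}w_{a'}$, where $w_{a'}$ is the weight vector of grid $a'$ averaged over $t$. The vector $w_a$ puts weight $1/(m+1)$ on the core point and $1/(S(m+1))$ on each of the $mS$ step points.

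For $a'\ne a$, the point $x_0$ lies in a filler leaf, so $\|w_{a'}\|^2\le1/M$. That leaf has fewer than $2M$ points. It therefore cannot contain both runs on either side of $U_{a'}$, and so it lies in $W_{a'}$. By $F$, the vectors $w_1,\dots,w_L$ have disjoint supports. Using $M\ge LmS/3$, we conclude that
$$\rho_n(x_0)^{-2}\le1+\frac mS+\frac{L(m+1)^2}{M}\le1+\frac mS+\frac{3(m+1)^2}{mS}=O(1).$$
Lemma 2.1(iii) completes the proof. ∎

### A.6 Proof of Theorem 5.1

**(i)** Write $v=v_n$. Norms of functions are taken in $L^p(\mu)$. We first prove
$$\|\kappa\|_4^4\le Cv^{-1}\|\kappa\|_2^4.\tag{8}$$

Put a leaf at $x$ in class $a\in\{0,1,\dots\}^d$ if its sides lie in $(2^{-a_j-1},2^{-a_j}]$. Let $\kappa_a$ be the contribution of class $a$ to $\kappa$, and put $\nu_a=\kappa_a(x)$ and $V_a=2^{-\sum_ja_j}$. Every class that occurs has $V_a\ge v$.

Each leaf of class $a$ contains one of the $2^d$ boxes with corner $x$ and sides $2^{-a_j-2}$. So $\kappa_a\ge2^{-d}\nu_a$ on one of them, and
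$$\|\kappa\|_2^2\ge\sum_a\|\kappa_a\|_2^2\ge c\sum_a\nu_a^2V_a.$$

In the other direction, $\kappa_a$ is at most $\nu_a$ and vanishes outside $B_a=\prod_j[x^j-2^{-a_j},x^j+2^{-a_j}]$. The maximum of four numbers exceeds their mean by at least a quarter of their range. Applying this in each coordinate gives
$$\Big|\bigcap_{t=1}^4B_{a^{(t)}}\Big|\le2^d\prod_{t=1}^4V_{a^{(t)}}^{1/4}\ \prod_{t=2}^42^{-\|a^{(t)}-a^{(1)}\|_1/12}.$$
Expand $\kappa^4$, apply Hölder's inequality to the sum over $a^{(1)}$ with the three differences fixed, and then sum over the differences. This yields
$$\|\kappa\|_4^4\le C\sum_a\nu_a^4V_a\le Cv^{-1}\Big(\sum_a\nu_a^2V_a\Big)^2,$$
which proves (8). The operator $\mathcal K$ is an average of conditional expectations, so it contracts every $L^p(\mu)$. As in (2), $\|g\|_p$ and $\|\kappa\|_p$ are comparable, and (8) also holds for $g$.

Next we compare $nr$ with $g(X_n)$ through the identity
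$$(\lambda^{-1}I+K)(nr-g(X_n))=[nk-\kappa(X_n)]+[(\mathcal Kg)(X_n)-Kg(X_n)].\tag{9}$$

For the first bracket, condition on the value of $x_i$, and let $A\ni x_i$ be a leaf with $\mu(A)=p$. Then $N=N(A)$ is distributed as $1+\mathrm{Bin}(n-1,p)$. The binomial identities give $\mathbb E[np/N]=1-(1-p)^n$ and
$$\mathbb E\frac1{N^2}\le\mathbb E\frac1{N(N+1)}+\mathbb E\frac3{N(N+1)(N+2)}\le\frac1{(np)^2}+\frac3{(np)^3}.$$
Thus $\mathbb E(np/N-1)^2\le5/(np)$. By Minkowski's inequality over trees,
$$\mathbb E[(nk_i-\kappa(x_i))^2\mid x_i]\le C\kappa(x_i)^2/(nv).$$
The first bracket therefore has mean squared norm at most $C\|g\|_2^2/v$.

For the second bracket, consider one tree. A nonempty leaf $A$ contributes $N(A)$ times the squared difference between the sample and population means of $g$ on $A$. The expected contribution is at most $\mu(A)^{-1}\int_Ag^2\,d\mu$. Summing over leaves and applying Jensen's inequality over trees again gives $C\|g\|_2^2/v$.

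Since $\|g\|_2^2=ns_n^2$, (9) and (8) imply
$$\mathbb E\left\|\frac r{s_n}-\frac{g(X_n)}{ns_n}\right\|^2\le\frac C{nv},\qquad\mathbb E\left\|\frac{g(X_n)}{ns_n}\right\|_4^4\le\frac C{nv}.\tag{10}$$
The squared norm of $g(X_n)/(ns_n)$ is a sum of independent terms. It has mean one and, by the second bound, variance at most $C/(nv)$. The inequality $|z-1|\le|z^2-1|$ for $z\ge0$ and the first bound now give the stated estimate.

If $nv\to\infty$, (10) also gives $\|r\|_\infty/s_n\to0$ in probability. The Lindeberg–Feller theorem, applied conditionally on $X_n$, yields normality. Lemma 2.1(i) justifies the change of centering.

**(ii)** For a single partition we have $Kk=k$. Hence $\|r\|=\frac{\lambda}{1+\lambda}N(A(x))^{-1/2}$ whenever the leaf is nonempty.

If $nv_n\le C_0$, use the regular grid with $\lfloor(n/C_0)^{1/d}\rfloor$ intervals per axis. Then $N(A(x))$ converges in distribution to a Poisson variable with mean $C_0$, so no deterministic normalization exists.

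For the covariate-dependent example, use the regular grid with $\lceil n^{1/(d+1)}\rceil$ intervals per axis if $x_1^1<\frac12$, and twice as many otherwise. This rule is $\lceil n^{1/(d+2)}\rceil$-local by Lemma A.1(a). On two events of probability $\frac12$ each, $\|r\|$ is asymptotic to two deterministic sequences whose ratio is $2^{d/2}$. ∎
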